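# Undominated Decision Problems in Which Every Admissible Rule Is Randomized

Claude

*Autonomous unpublished manuscript*

Balder (1980) proved that a dominated decision problem with compact action space and lower semicontinuous loss has a nonrandomized admissible Bayes rule for every prior. We show that without domination admissibility can force randomization. We construct an estimation problem, with Polish sample and parameter spaces and a continuous truncated quadratic loss, in which for every sample size each prior probability has an admissible Bayes rule, yet no nonrandomized Borel rule is admissible. For a single observation we give two further problems that have admissible rules but no nonrandomized one, even among universally measurable rules. In one, all spaces are compact and the loss is continuous. The other is a choice among countably many hypotheses under zero-one loss. A compact metric action space allows this phenomenon if and only if it is infinite.

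*Key words and phrases:* Admissibility, Bayes rule, randomization, undominated experiment, singular measures.

## 1. INTRODUCTION

In this paper we study how far the existence theorem for nonrandomized admissible Bayes rules [1, Theorem 4] extends beyond dominated experiments. That theorem, which generalizes a result of Wald [10], obtains the desired rule as an extreme point of a compact convex set of rules. Domination supplies the compactness.

It is elementary that an undominated problem may have no admissible rule at all. Suppose that one observes a uniform point on a circle of radius one and estimates its centre, which lies in the unit disc, under quadratic loss. Each circle is null for the other distributions, so an admissible estimator must be almost surely exact at every parameter. This is impossible, since the uniform prior has nondegenerate posteriors.

Such examples say nothing about the need to randomize. The question that remains is whether a nonrandomized admissible rule exists *once admissible rules are known to exist*. One might expect so, because every rule is a mixture of nonrandomized rules [11] and the components of an admissible finite mixture are admissible. We show that the answer is negative, in three ways.

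- It is negative for Borel rules in a model for independent observations, at every sample size, although each prior has an admissible Bayes rule (Theorem 5).
- It is negative for one observation when all spaces are compact and the loss is continuous. Admissible rules may then have to use nonatomic randomization (Theorem 6).
- It is negative for one observation and countably many hypotheses under zero-one loss (Theorem 7).

The model of [1] lets the available actions depend on the observation. In those terms the dividing line is sharp: the answer is affirmative if their number is bounded, and can be negative if it is merely finite at each observation.

The closest earlier negative results are the counterexamples of Dvoretzky, Wald and Wolfowitz [4]. They concern reproducing the risk function of a *given* randomized rule. Recent work on undominated experiments recovers duality theorems for tests by using finitely additive measures [8] or a larger σ-algebra [7]. We know of no earlier problem with compact action space and continuous loss whose admissible rules exist and are all randomized.

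Our constructions borrow several ideas. Lemma 2 adapts Blackwell's category argument that limits in probability cannot be identified by a Borel function [3]; see also [9]. Lemma 3 combines the counting argument behind Erdős's box theorem [5] with the device, familiar from the Sacks property [2], of confining function values to short lists.

Section 2 sets up the model and proves the positive statement. Section 3 treats estimation, and Section 4 multiple decisions. The two families of measures on which the examples rest are constructed in an appendix.

## 2. A MODEL WITHOUT DOMINATION

For a Polish space $Z$, let $M(Z)$ be the set of Borel probability measures on $Z$, with the weak topology. Let $\varepsilon_z$ be the Dirac measure at $z$. We shall use the Lusin–Novikov theorem: a Borel subset of a product of two Polish spaces with countable sections has a Borel projection and a Borel selector [6, 18.10].

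A *decision problem* consists of Polish spaces $\Theta$ and $X$, a compact metric action space $A$, a one-to-one Borel map $\theta\mapsto P_\theta\in M(X)$, and a bounded Borel loss $l(\theta,a)$, continuous in $a$. A *rule* is a Borel map $\delta:X\to M(A)$. It is *nonrandomized* if $\delta(x)=\varepsilon_{\psi(x)}$ for some function $\psi$, with which it is then identified. A *prior* is an element $\tau$ of $M(\Theta)$. We put
$$R(\theta,\delta)=\int P_\theta(dx)\int\delta(x;da)\,l(\theta,a),\qquad r(\tau,\delta)=\int R(\theta,\delta)\,\tau(d\theta).$$
A rule *improves on* $\delta$ if its risk is nowhere larger and somewhere smaller. If no rule does so, $\delta$ is *admissible*. It is *Bayes* for $\tau$ if it minimizes $r(\tau,\cdot)$.

As in [1, Example 2], one may also prescribe closed sets $\Delta(x)\subset A$ and allow only rules with $\delta(x;\Delta(x))=1$. The following proposition holds with or without this constraint. Its proof is the classical mixing argument.

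**PROPOSITION 1.** *Let $\delta$ be admissible, $F\subset X$ Borel and $0<\beta<1$. Suppose that $\delta(x)$ has an atom of mass at least $\beta$ for every $x\in F$. Then some admissible rule is nonrandomized on $F$, equals $\delta$ elsewhere, and is Bayes for every prior for which $\delta$ is Bayes.*

*Proof.* The function $(\nu,a)\mapsto\nu(\{a\})$ is upper semicontinuous, and so is its maximum over $a$. By the Lusin–Novikov theorem, there is a Borel map $s$ assigning an atom of maximal mass to each $\nu\in M(A)$ that has an atom.

Let $\delta_1(x)=\varepsilon_{s(\delta(x))}$ on $F$ and $\delta_1=\delta$ elsewhere. Then $\delta=\beta\delta_1+(1-\beta)\delta_2$ for a rule $\delta_2$. If $\delta'$ improved on $\delta_1$, then $\beta\delta'+(1-\beta)\delta_2$ would improve on $\delta$. The same argument applies to the Bayes risk. ∎

If $\sup_x|\Delta(x)|<\infty$, we may take $F=X$. If $A$ is countable, we may take $F$ of measure arbitrarily close to one under any given element of $M(X)$.

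A *singular system* consists of Polish spaces $Y,C$, a continuous map $c\mapsto\mu_c$ from $C$ into $M(Y)$, and Borel sets $S_c\subset Y$ such that
$$\mu_c(S_c)=1,\qquad \mu_{c'}(S_c)=0\quad(c'\ne c).\tag{2.1}$$
A family of *thin sets* for the system consists of nonempty closed sets $N_k(c)\subset[0,1]$, $k\ge1$, each locally constant in $c$ and of Lebesgue measure at most $1/k$. We write $N(c)=\bigcap_kN_k(c)$. This is a closed Lebesgue null set.

The next two lemmas are proved in the Appendix.

**LEMMA 2.** *There is a singular system with thin sets having the following properties.*

(i) *For every $n\geq 1$ and every Borel $\psi:Y^n\to[0,1]$ there is $c\in C$ with $\mu_c^n\{\psi\in N(c)\}\ge\frac12$.*

(ii) *For every $\pi\in M(C)$ there are a Borel set $Y_0\subset Y$ and a Borel map $\hat c:Y_0\to C$ such that $\mu_c(Y_0)=1$ for $\pi$-almost every $c$, and*
$$\mu_c\{y\in Y_0:\hat c(y)\ne c\}=0\quad\text{for every }c\in C.$$

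**LEMMA 3.** *Let $W_1,W_2,\dots$ be nonempty finite sets. There exist a singular system with $Y$ and $C$ compact, a mixture $\lambda=\int\mu_c\,\pi(dc)$ with $\pi\in M(C)$, and sets*
$$B_k(c)\subset W_k,\qquad 1\le|B_k(c)|\le2^{k-1},$$
*locally constant in $c$, with the following property. If $F$ is $\lambda$-measurable, $\lambda(F)>0$, and the maps $f_k:F\to W_k$ are $\lambda$-measurable, then there are $c\in C$ and a compact set $E\subset F\cap S_c$ such that*
$$\mu_c(E)>0,\qquad f_k(E)\subset B_k(c)\quad\text{for all }k.$$

**EXAMPLE 1.** Fix $p\in(0,1)$ and a singular system with thin sets. The function
$$\rho(c,\gamma)=\sum_{k\geq1}2^{-k}\operatorname{dist}(\gamma,N_k(c)),\qquad \gamma\in[0,1],$$
is continuous. It is positive exactly when $\gamma\notin N(c)$, and it is at most $|a-\gamma|$ for each $a\in N(c)$. Let
$$\Theta=\{(c,\gamma,t):c\in C,\ 0\le\gamma\le1,\ 0\le t\le\rho(c,\gamma)\}.$$
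Let $X$ be the topological sum of $Y$ and $\Theta$, and let $A=[0,1]$. For $\theta=(c,\gamma,t)$ define
$$P_\theta=(1-p)\mu_c+p\,\varepsilon_\theta,\qquad l(\theta,a)=\min\{t^2,(a-\gamma)^2\}.$$
Thus we estimate $\gamma$ under a truncated quadratic loss, as in [1, Example 4], but the truncation level is part of the parameter. The term $p\varepsilon_\theta$ only serves to make $\theta$ identifiable.

The map $\theta\mapsto P_\theta$ and the loss are continuous. Since $\Theta$ is closed in $C\times[0,1]^2$, both $\Theta$ and $X$ are Polish. They are compact if $C$ and $Y$ are. With $n$ independent observations the experiment is $(X^n,P_\theta^n)$.

## 3. RESULTS FOR ESTIMATION PROBLEMS

Consider Example 1 with $n$ observations. Call a rule *proper* if, at each sample having a coordinate in $\Theta$, it reports the $\gamma$-component of the first such coordinate. Put
$$g_\theta(a)=\bigl(t^2-(a-\gamma)^2\bigr)^+,\qquad \nu_{c,\delta}=\int_{Y^n}\delta(y)\,\mu_c^n(dy).$$
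For $\theta=(c,\gamma,t)$ the function $g_\theta$ vanishes on $N(c)$, and
$$R(\theta,\delta)=e(\theta,\delta)+(1-p)^n\Bigl(t^2-\int g_\theta\,d\nu_{c,\delta}\Bigr).\tag{3.1}$$
Here $e(\theta,\delta)\ge0$ is the contribution of $X^n\setminus Y^n$. It is zero for proper rules.

**LEMMA 4.** *In Example 1, every admissible rule $\delta$ satisfies*
$$\nu_{c,\delta}(N(c))=0\quad\text{for every }c\in C.\tag{3.2}$$
*Conversely, every proper rule satisfying (3.2) is admissible.*

*Proof.* Suppose that (3.2) fails at $c$, and choose $\gamma_0\notin N(c)$. For $y\in S_c^n$, move to $\gamma_0$ the mass that $\delta(y)$ gives to $N(c)$. By (2.1), the risk is unchanged at parameters with first coordinate other than $c$. At a parameter $\theta$ with first coordinate $c$, it decreases by
$$(1-p)^n\,\nu_{c,\delta}(N(c))\,g_\theta(\gamma_0)\ge0.$$
This is positive at $\theta=(c,\gamma_0,\rho(c,\gamma_0))$, so $\delta$ is inadmissible.

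Now let $\delta$ be proper and satisfy (3.2), and suppose that $R(\cdot,\delta')\le R(\cdot,\delta)$. Fix $c$ and put $H=\nu_{c,\delta'}-\nu_{c,\delta}$. By (3.1),
$$\int g_{(c,\gamma,t)}\,dH\ge0\qquad(0\le t\le\rho(c,\gamma)).\tag{3.3}$$
Let $\phi\ge0$ be continuous on $[0,1]$, with support disjoint from $N(c)$. On that support $\rho(c,\cdot)$ is bounded away from zero. For small $t>0$ we may therefore integrate (3.3) against $\frac34t^{-3}\phi(\gamma)\,d\gamma$. As $t\downarrow0$, bounded convergence gives $\int w\phi\,dH\ge0$, where $w=1$ on $(0,1)$ and $w(0)=w(1)=\frac12$.

Hence $H$ is a nonnegative measure off $N(c)$. By (3.2) it is also nonnegative on $N(c)$. Its total mass is zero, so $H=0$. As $c$ was arbitrary, (3.1) gives $R(\cdot,\delta')\ge R(\cdot,\delta)$. ∎

In our first theorem the whole conclusion of [1, Theorem 4] holds for prior probabilities, except for nonrandomization.

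**THEOREM 5.** *Form Example 1 from the system of Lemma 2. For every sample size $n\geq1$, each prior has an admissible Bayes rule, and no nonrandomized Borel rule is admissible.*

*Proof.* By Lemma 2(i), every nonrandomized Borel rule violates (3.2). This proves the second assertion.

Let $\tau$ be a prior, with marginal $\pi$ on $C$. Disintegrate it as $\tau=\int\tau_c\,\pi(dc)$, where $c\mapsto\tau_c$ is Borel and $\tau_c$ is carried by the parameters with first coordinate $c$. We can arrange this for every $c$ by using $\varepsilon_{(c,0,0)}$ on the exceptional null set. Put
$$G(c,a)=\int g_\theta(a)\,\tau_c(d\theta),\qquad V(c)=\max_aG(c,a).$$
The function $G$ is Borel in $c$ and continuous in $a$. Hence $V$ and the smallest maximizer $\alpha(c)$ are Borel. If $V(c)>0$, then $\alpha(c)\notin N(c)$. By (3.1), every rule has Bayes risk at least
$$(1-p)^n\Bigl(\int t^2\,d\tau-\int V\,d\pi\Bigr).\tag{3.4}$$

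Take $Y_0$ and $\hat c$ from Lemma 2(ii), and define a proper rule $\delta$ as follows. At $(y^1,\dots,y^n)\in Y^n$ it chooses $\alpha(\hat c(y^1))$ if $y^1\in Y_0$ and $V(\hat c(y^1))>0$. Otherwise it draws the action uniformly from $[0,1]$.

For $\pi$-almost every $c$ we have $\int G(c,\cdot)\,d\nu_{c,\delta}=V(c)$. Thus $\delta$ attains (3.4) and is Bayes. For *every* $c$, the rule $\mu_c^n$-almost surely either draws uniformly or chooses $\alpha(c)\notin N(c)$. So (3.2) holds, and $\delta$ is admissible. ∎

Neither compactness nor a wider notion of measurability removes the need to randomize.

**THEOREM 6.** *For each $p\in(0,1)$ there is an instance of Example 1, with $X$ and $\Theta$ compact, for which the following statements hold with one observation.*

(i) *Admissible rules exist.*

(ii) *There is a prior under which, for every admissible rule $\delta$, the measure $\delta(x)$ is nonatomic with probability at least $1-p$. In particular, no nonrandomized rule is admissible.*

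*Both statements remain true if all universally measurable rules are allowed.*

*Proof.* Apply Lemma 3 with $W_k$ the set of intervals $[(i-1)4^{-k},i4^{-k}]$, $1\le i\le4^k$. Let $N_k(c)$ be the union of the intervals in $B_k(c)$. Its length is at most $2^{-k-1}$, so these are thin sets. The proper rule that draws uniformly from $[0,1]$ at every $y\in Y$ is admissible by Lemma 4.

Let $\delta$ be admissible, and let $F$ be the set of $y\in Y$ at which $\delta(y)$ has an atom. On $F$ put $\psi=s\circ\delta$, with $s$ as in Proposition 1. Let $f_k(y)$ be the leftmost interval of $W_k$ containing $\psi(y)$.

If $\lambda(F)>0$, Lemma 3 gives $c$ and $E\subset F$ with $\mu_c(E)>0$ and $\psi(E)\subset N(c)$. Then
$$\nu_{c,\delta}(N(c))\ge\int_E\delta(y;\{\psi(y)\})\,\mu_c(dy)>0,$$
contrary to Lemma 4. Thus $\lambda(F)=0$. Under any prior with marginal $\pi$ on $C$, the law of the observation restricted to $Y$ is $(1-p)\lambda$. This proves (ii).

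This argument and the proof of Lemma 4 apply unchanged to universally measurable rules. ∎

By Proposition 1, for no countable action space can the probability of randomizing, under a fixed prior, be bounded away from zero over a nonempty class of admissible rules comprising all of them. Nevertheless, that probability may have to be positive, as we show next.

## 4. AN APPLICATION TO MULTIPLE DECISION PROBLEMS

**EXAMPLE 2.** Partition $\mathbb N$ into blocks $A_2,A_3,\dots$ with $|A_m|=4^m$. Apply Lemma 3 with $W_1=\{0,1\}$ and $W_m=A_m$ for $m\ge2$. Call $c$ *linked* if $B_1(c)=\{1\}$. Let $X$ be the topological sum of $\{2,3,\dots\}\times Y$ and $\mathbb N$. For $j\in A_m$ put
$$Q_{c,j}=\begin{cases}\frac12(\varepsilon_m+\varepsilon_{m+1})\otimes\mu_c&\text{if $c$ is linked and }j\in B_m(c),\\[2pt] \varepsilon_m\otimes\mu_c&\text{otherwise.}\end{cases}$$
Fix $p\in(0,1)$ and let $P_{c,j}=(1-p)Q_{c,j}+p\,\varepsilon_j$. The hypotheses
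$$\mathscr H_j=\{P_{c,j}:c\in C\},\qquad j\in\mathbb N,$$
are weakly compact and pairwise disjoint. The statistician must name the true hypothesis. Thus $\Theta=C\times\mathbb N$, the action space is the one-point compactification $\mathbb N\cup\{\infty\}$, and the loss $l((c,j),a)=1_{\{a\ne j\}}$ is continuous.

**THEOREM 7.** *With one observation, Example 2 has an admissible rule, but every nonrandomized rule is improved on by another nonrandomized rule. This holds both for Borel and for universally measurable rules. It also holds under a constraint $\Delta$ for which every $\Delta(x)$ is finite.*

*Proof.* Let $\delta_*$ choose $j$ at the observation $j\in\mathbb N$, and draw uniformly from $A_m$ at $(m,y)$. Suppose that $R(\cdot,\delta)\le R(\cdot,\delta_*)$. Since $\delta_*$ never errs on observations in $\mathbb N$,
$$\int\bigl(\delta(x;\{j\})-\delta_*(x;\{j\})\bigr)\,Q_{c,j}(dx)\ge0\quad\text{for all }c,j.\tag{4.1}$$
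Fix $c$, write $B_m=B_m(c)$, and put
$$h(m,a)=\int\bigl(\delta(m,y;\{a\})-\delta_*(m,y;\{a\})\bigr)\,\mu_c(dy).$$
Then $\sum_ah(m,a)=0$, and $h(m,a)\ge0$ for $a\notin A_m$. If $c$ is not linked, (4.1) gives $h\ge0$ everywhere, so $h=0$.

If $c$ is linked, we obtain instead
$$h(m,a)\ge0\quad(a\notin B_m),\qquad h(m,j)+h(m+1,j)\ge0\quad(j\in B_m).\tag{4.2}$$
Let
$$u_m=\sum_{a\notin B_m}h(m,a)=-\sum_{j\in B_m}h(m,j).$$
Then $0\le u_m\le|B_m|/|A_m|\le2^{-m-1}$. As $B_m$ and $B_{m+1}$ are disjoint, (4.2) yields
$$u_m\le\sum_{j\in B_m}h(m+1,j)\le u_{m+1}.$$
Hence every $u_m$ is zero, and $h(m,a)=0$ for all $m$ and all $a\notin B_m$. The second inequality in (4.2) now gives $h(m,j)\ge0$ on $B_m$, so again $h=0$.

Equality therefore holds throughout (4.1), which implies $R(\cdot,\delta)\ge R(\cdot,\delta_*)$. Thus $\delta_*$ is admissible.

Next let $\psi$ be nonrandomized. Suppose first that $F=\{y:\psi(m,y)\notin A_m\}$ has positive $\lambda$-measure for some $m$. Apply Lemma 3 with $f_1\equiv0$ and the other $f_k$ constant. We obtain an unlinked $c$ and a compact $E\subset F\cap S_c$ with $\mu_c(E)>0$. Only the measures $P_{c,j}$ with $j\in A_m$ charge $\{m\}\times E$, and on that set $\psi$ is wrong for all of them. Replacing $\psi$ there by a fixed element of $A_m$ improves on it.

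Otherwise $F=\{y:\psi(m,y)\in A_m\text{ for all }m\}$ has $\lambda$-measure one. Apply Lemma 3 with $f_1\equiv1$ and $f_m=\psi(m,\cdot)$. We obtain a linked $c$ and a compact $E\subset S_c$, with $\mu_c(E)>0$, on which $\psi(m,\cdot)\in B_m(c)$ for all $m$. Choose $j_0\in A_2\setminus B_2(c)$ and define
$$\psi'(2,y)=j_0,\qquad\psi'(m+1,y)=\psi(m,y)\qquad(y\in E,\ m\ge2),$$
with $\psi'=\psi$ elsewhere.

By (2.1), only the risks at parameters $(c,j)$ can change. If $j\in B_m(c)$, the correct decisions over $E$ have moved from level $m$ to level $m+1$. These levels have equal weight under $Q_{c,j}$, so the risk is unchanged. If $j\in A_m\setminus B_m(c)$, then $\psi$ was never correct on $\{m\}\times E$, so the risk cannot increase. At $(c,j_0)$ it decreases by $(1-p)\mu_c(E)>0$.

Finally, put $\Delta(j)=\{j\}$ and $\Delta(m,y)=A_{m-1}\cup A_m$, with $A_1=\varnothing$. The rule $\delta_*$ obeys this constraint, and both modifications of $\psi$ preserve it. ∎

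**COROLLARY 8.** *For a nonempty compact metric space $A$ the following are equivalent.*

(i) *Every decision problem with action space $A$ that has an admissible rule has a nonrandomized admissible rule.*

(ii) *$A$ is finite.*

*Proof.* Proposition 1 shows that (ii) implies (i). Let $A$ be infinite. Choose disjoint open sets $U_1,U_2,\dots$, points $a_j\in U_j$, and continuous functions $0\le\phi_j\le1$ that vanish off $U_j$ and satisfy $\phi_j(a_j)=1$. Use the experiment of Example 2 with the loss $1-\phi_j(a)$ at $(c,j)$.

A rule $\delta$ for this problem has the same risk as the rule in Example 2 that chooses $j$ with probability $\int\phi_j\,d\delta(x)$ and $\infty$ otherwise. Conversely, the map $j\mapsto a_j$, $\infty\mapsto a_1$ transfers rules from Example 2 without increasing their risk. Hence the image of $\delta_*$ is admissible.

Given a nonrandomized $\psi:X\to A$, let $\tilde\psi=j$ where $\psi\in U_j$, and $\tilde\psi=1$ elsewhere. The risk of $\tilde\psi$ in Example 2 is at most that of $\psi$. Improve on $\tilde\psi$ by Theorem 7 and transfer the result to $A$. This improves on $\psi$, so (i) fails. ∎

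*Remark.* Theorem 5 concerns Borel rules only. Theorems 6 and 7 do not assert that every prior has an admissible Bayes rule. We do not know whether, in the model of Section 2, the admissible rules can form a complete class without containing a nonrandomized rule.

## APPENDIX: CONSTRUCTION OF THE SINGULAR SYSTEMS

In both constructions $c$ is built in stages, and each stage records the earlier ones in the observation. This gives (2.1), while leaving enough freedom to adapt $c$ to a given rule.

### Proof of Lemma 2

*The system.* Let $Y=\mathbb N^{\mathbb N}$. Let $\Sigma$ be the countable discrete set of pairs $(N,\kappa)$ of the following kind. The set $N$ is a nonempty finite union of closed subintervals of $[0,1]$ with rational endpoints. The probability $\kappa$ has rational weights and is carried by finitely many words over $\mathbb N$ of a common positive length.

Code the finite sequences from $\Sigma$ bijectively by elements of $\mathbb N$. For $c=(N_k,\kappa_k)_{k\ge1}\in\Sigma^{\mathbb N}$, let $c|m$ consist of its first $m$ terms, and let $q_k(c)$ be the code of $c|(k-1)$. Let $C$ be the set of $c$ such that, for all $k$:

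- $N_k$ has Lebesgue measure at most $1/k$;
- under $\kappa_k$, each individual letter equals $q_k(c)$ with probability at least $1-2^{-k}$.

The set $C$ is closed, hence Polish, and the $N_k(c)=N_k$ are thin sets. Let $\mu_c$ be the law of the concatenation of independent words with laws $\kappa_1,\kappa_2,\dots$. The law of the first $m$ letters depends only on $c|m$, so $c\mapsto\mu_c$ is continuous.

Let $T_{i,m}(y)$ be the first $m$ terms of the sequence coded by the letter $y_i$, or a dummy symbol if that sequence is too short. If position $i$ lies in the $k$th word and $k>m$, then $\mu_c\{T_{i,m}=c|m\}\ge1-2^{-k}$. Consequently
$$\lim_{i\to\infty}\mu_c\{T_{i,m}=c|m\}=1\quad\text{for all }c,m.\tag{A1}$$

Let $i_k$ be the first position of the $k$th word under $c$, and put
$$S_c=\{y:y_{i_k}=q_k(c)\text{ for all large }k\}.$$
By the Borel–Cantelli lemma, $\mu_c(S_c)=1$. On $S_c$ the sequence $(T_{i_k,m})_k$ is eventually $c|m$. If $c'|m\ne c|m$, then (A1) for $c'$ gives $\mu_{c'}(S_c)=0$. This proves (2.1).

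*Property (ii).* By (A1) and bounded convergence, there are $i(1)<i(2)<\cdots$ with
$$\int\mu_c\{T_{i(m),m}\ne c|m\}\,\pi(dc)\le2^{-m}.$$
The set of $(y,c)\in Y\times C$ with $T_{i(m),m}(y)=c|m$ for all large $m$ is Borel, and it contains at most one $c$ for each $y$. It is therefore the graph of a Borel map $\hat c$ on a Borel set $Y_0$. The Borel–Cantelli lemma gives $\mu_c(Y_0)=1$ for $\pi$-almost every $c$.

For fixed $j$ and $y\in Y_0$, the sequence $(T_{i(m),j}(y))_m$ is eventually $\hat c(y)|j$. For any $c$, comparison with (A1) shows that $\hat c|j=c|j$ holds $\mu_c$-almost everywhere on $Y_0$. This proves (ii).

*Property (i).* A Borel real function on a Polish space has a continuous restriction to some dense $G_\delta$ set [6, 8.38]. So there are dense open sets $O_k\subset Y^n$ such that the restriction of $\psi$ to $O=\bigcap_kO_k$ is continuous.

An $n$-tuple of words of equal length determines a *box*, the set of its extensions in $Y^n$. Choose positive integers $L_k$, and define $D_k$, by
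$$\bigl(1-(2^{-k}/n)^n\bigr)^{L_k}\le2^{-k-1},\qquad D_k=(n+1)^{n(L_1+\dots+L_k)}.$$
Call a box $U$ *$k$-good* if $U\subset O_k$ and $\psi(U\cap O)$ lies in a closed subinterval of $[0,1]$ with rational endpoints and length at most $1/(kL_kD_k)$. Every box contains a $k$-good box, and sub-boxes of $k$-good boxes are $k$-good.

We construct $c$ recursively. Given $c|(k-1)$, the code $q_k$ is known. The $k$th word will be written in $L_k$ independent rounds. To each round we attach words $v_1,\dots,v_n$ of a common positive length $\ell$. The round writes $\ell$ copies of $q_k$ with probability $1-2^{-k}$, and selects each $v_i$ with probability $2^{-k}/n$.

The $v_i$ are chosen round by round. Before a round of stage $k$, the $n$ observations can have produced at most $D_k$ tuples of initial words. Choose $(v_1,\dots,v_n)$ so that appending it to any of these tuples gives a $k$-good box. This is possible by treating the tuples in turn and lengthening the $v_i$ each time.

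Let $N_k$ be the union of the at most $L_kD_k$ intervals attached to these boxes. Let $\kappa_k$ be the law of the word written in the $L_k$ rounds. These choices define an element $c$ of $C$.

Call a round *successful* if the $i$th observation selects $v_i$ for every $i\le n$. With probability at least $1-\sum_k2^{-k-1}=\frac12$, every stage has a successful round. The sample then lies, for every $k$, in one of the chosen $k$-good boxes. Hence it lies in $O$, and its image under $\psi$ lies in every $N_k$. ∎

### Proof of Lemma 3

*The system.* Define
$$\eta_1=\tfrac12,\qquad\beta_k=\eta_k|W_k|^{-2^{k-1}},\qquad\eta_{k+1}=\tfrac12\beta_k^2,\qquad M_k=\lceil2/\beta_k\rceil.$$
Note that $\eta_k\le\frac12\prod_{j<k}|W_j|^{-1}$.

Suppose that finite sets $Y_1,\dots,Y_{k-1}$ have been defined. Let $I_k$ be the finite set of sequences
$$(B_1,e_1,\dots,B_{k-1},e_{k-1},B_k)$$
in which $B_j\subset W_j$, $1\le|B_j|\le2^{j-1}$, and $e_j$ is a two-point subset of $Y_j$. Put $Y_k=\{1,\dots,M_k\}^{I_k}$. A pair in $Y_k$ has *direction* $i\in I_k$ if its two points differ in coordinate $i$ and in no other.

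Let $Y=\prod_kY_k$. Let $C$ be the set of such sequences $c=(B_k,e_k)_{k\ge1}$, now infinite, in which each $e_k$ has direction $(B_1,e_1,\dots,B_k)$. It is closed in a product of finite sets, hence compact. Put $B_k(c)=B_k$ and $S_c=\prod_ke_k$. Let $\mu_c$ be the product of the uniform measures on the $e_k$; it depends continuously on $c$.

If $c'\ne c$, then $e_k$ and $e_k'$ have different directions for all large $k$, and so share at most one point. Thus $S_c\cap S_{c'}$ is finite. Since $\mu_{c'}$ is nonatomic, (2.1) follows.

Define $\pi$ by taking each $B_k$ to be a fixed singleton and choosing the $e_k$ successively, uniformly among the pairs of the required direction. Each point of $Y_k$ lies in exactly $M_k-1$ such pairs. Hence $\lambda=\int\mu_c\,\pi(dc)$ is the uniform product measure on $Y$.

*A counting step.* Let $\lambda_k$ be the uniform product measure on $Z_k=\prod_{j\ge k}Y_j$. For $D\subset Z_k$ and $u\in Y_k$, let $D^u\subset Z_{k+1}$ be the section at $u$. Suppose that $D$ is compact and $\lambda_k(D)\ge\beta_k$. We claim that in each direction there is a pair $\{u,v\}$ with
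$$\lambda_{k+1}(D^u\cap D^v)\ge\eta_{k+1}.\tag{A2}$$

The lines in the given direction partition $Y_k$ into sets of size $M_k$. On one of them, say $L$, the average $b$ of $\lambda_{k+1}(D^u)$ is at least $\beta_k$. Apply the Cauchy–Schwarz inequality to $\sum_{u\in L}1_{D^u}$. Since $M_kb\ge2$, we obtain
$$\sum_{u,v\in L,\ u\ne v}\lambda_{k+1}(D^u\cap D^v)\ge(M_kb)^2-M_kb\ge\tfrac12M_k^2\beta_k^2.$$
The sum has fewer than $M_k^2$ terms, which proves (A2).

*Choice of $c$.* By Lusin's theorem we may assume that $F$ is compact and that all the $f_k$ are continuous on $F$. By the martingale convergence theorem, there are $k_0$ and $z\in\prod_{j<k_0}Y_j$ such that the section of $F$ at $z$ has measure at least $\frac12$.

This section has a compact subset $D_{k_0}$, of measure at least $\eta_{k_0}$, on which $f_1(z,\cdot),\dots,f_{k_0-1}(z,\cdot)$ are constant. For $j<k_0$ let $B_j$ consist of the corresponding constant. Choose successively pairs $e_j\ni z_j$, $j<k_0$, of the required directions.

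For $k\ge k_0$ write $K_k=\{z\}\times e_{k_0}\times\dots\times e_{k-1}$, a set of at most $2^{k-1}$ points. We maintain compact sets $D_k\subset Z_k$ with
$$\lambda_k(D_k)\ge\eta_k,\qquad K_k\times D_k\subset F,\qquad f_j(K_k\times D_k)\subset B_j\quad(j<k).\tag{A3}$$
This holds at $k_0$. Suppose that it holds at $k$. As $w$ ranges over $D_k$, the vector $(f_k(x,w))_{x\in K_k}$ takes at most $|W_k|^{2^{k-1}}$ values. It is therefore constant on a compact set $D\subset D_k$ with $\lambda_k(D)\ge\beta_k$. Let $B_k$ be the set of its entries there. Choose $e_k=\{u,v\}$ of direction $(B_1,e_1,\dots,B_k)$ satisfying (A2), and put $D_{k+1}=D^u\cap D^v$. Then (A3) holds at $k+1$.

This defines $c\in C$. The compact set $E=\{z\}\times\prod_{k\ge k_0}e_k$ lies in $S_c$, and $\mu_c(E)=2^{1-k_0}$. Each $y\in E$ is a limit of points $y^{(k)}\in K_k\times D_k$. Since $F$ is closed and the $f_j$ are continuous on it, (A3) gives $y\in F$ and $f_j(y)\in B_j$ for every $j$. ∎
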